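# When can the bandwidths for conditional VaR and expected shortfall be chosen optimally?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the data can select the bandwidths of the weighted double kernel local linear estimators of conditional value-at-risk and expected shortfall so that the integrated squared error is asymptotically the smallest possible. We assume independent observations, bounded losses and a smooth positive design density in dimension $d$. The conditional distribution has a smooth positive density near the value-at-risk and is Hölder continuous of order $\alpha$ in the covariates. For value-at-risk, the answer is yes for every $\alpha>0$. For expected shortfall, there is a threshold at $\alpha=d/(2d+4)$, which is $1/6$ for one covariate. Above it, a single selector is asymptotically optimal whenever the shortfall curve is not superharmonic (not concave, if $d=1$). Below it, every estimator loses a power of the sample size against the best bandwidths, at some fixed distribution of the same kind and along a subsequence. In that range we also find the best exponent, $4\alpha/(4\alpha+d)$, of the additive remainder in an oracle inequality for the $L_2$ error.

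*JEL classification:* C14; G10

*Keywords:* Bandwidth selection; Elicitability; Expected shortfall; Oracle inequality; Value-at-risk; Weighted double kernel

## 1. Introduction

Value-at-risk (VaR) is an upper quantile of a loss distribution, and expected shortfall (ES) is the mean loss beyond that quantile. Their conditional versions are often estimated by smoothing the conditional distribution function and plugging it in; see Scaillet (2005), Cai and Wang (2008) and Kato (2012). The weighted double kernel local linear (WDKLL) estimator of Cai and Wang (2008) does this with the weights of Hall et al. (1999) and Cai (2002) and a second kernel in the loss direction. Cai and Wang observe that their ES estimator is a linear smoother once VaR is given. On that ground they select its bandwidth by the same information criterion as for VaR, describing the rule as ad hoc.

For a conditional mean, such rules have strong support. Härdle and Marron (1985) proved that cross-validation is asymptotically optimal: its integrated squared error, divided by that of the best bandwidth for the sample at hand, tends to one. Hölder continuity of any positive order suffices. Stone (1984) obtained the corresponding result for bounded densities. These theorems rest on an observable loss whose expectation is minimized by the target. VaR has such a loss, but ES does not (Gneiting, 2011). The joint scores of Fissler and Ziegel (2016) rank pairs of VaR and ES forecasts, which differs from ranking ES estimates by their own error. It is therefore natural to ask whether *any* rule selects the ES bandwidth optimally.

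We know of no earlier answer. Olma (2021) discusses plug-in bandwidths for a twice differentiable shortfall curve, using a generated outcome that is insensitive to first order to the estimated VaR. General oracle inequalities for outcomes of this type are given by Foster and Syrgkanis (2023). They provide sufficient conditions, with a remainder of second order in the error of the nuisance estimate.

We make three contributions, for independent data satisfying Assumption A below, in which $\alpha$ is the Hölder exponent in the $d$ covariates. First, we construct an ES selector that is asymptotically optimal for every
$$\alpha>\alpha_*:=\frac{d}{2d+4},$$
provided that the ES curve is not superharmonic. U-shaped curves, such as the one Cai and Wang estimate for the Dow Jones index, meet this proviso. The usual bound for generated outcomes needs twice this smoothness. Second, we prove that for $\alpha<\alpha_*$ no estimator of any kind stays within a bounded factor of the best bandwidths at every such distribution, and we identify the exponent of the unavoidable remainder. Third, we show that the WDKLL estimator of VaR has no threshold under the same assumptions. Thus the two risk measures, computed from the same estimated distribution, differ in whether they can be tuned.

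Several tools come from the estimation of nonlinear functionals. The exponent $4\alpha/(4\alpha+d)$, third order expansions and random sign alternatives are familiar from Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008, 2009). The closest result is that of Shen et al. (2020), who use close pairs of design points and flat-topped perturbations to find minimax rates for a variance function when the mean is rough. A minimax bound does not settle our question, because the best bandwidth may be as inaccurate as any other method at the least favorable distributions. We need indistinguishable distributions at each of which some bandwidth is very accurate.

Section 2 defines the estimators and selectors, and Section 3 states their properties. Section 4 gives an explicit example that shows the source of the difficulty. The theorems are proved in Section 5 and the lemmas in the Appendix.

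## 2. Nonparametric estimating and selecting procedures

Let $(X_t,Y_t)$, $1\le t\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times[0,1]$, and fix $p\in(0,1)$. Write $g$ for the density of $X$, and $S(y\mid x)$ and $f(y\mid x)$ for the conditional survival function and density of $Y$. The conditional VaR is $v_p(x)=S^{-1}(p\mid x)$, where $S^{-1}(p\mid x)=\inf\{y:S(y\mid x)\le p\}$. Put $R(v,y)=v+(y-v)_+/p$ and $\chi(s)=\min(s/p,1)$. The conditional ES is
$$\mu_p(x)=\min_v E\{R(v,Y)\mid X=x\}=\int_0^1\chi\{S(y\mid x)\}\,dy. \tag{1}$$
The minimum is attained at $v_p(x)$; see Rockafellar and Uryasev (2000).

For kernels $W$ on $\mathbb R^d$ and $K$ on $\mathbb R$, put $U_t=(X_t-x)/h$ and
$$\omega_\lambda(u)=\frac{W(u)}{1+\lambda^\top uW(u)}.$$
Let $\hat\lambda$ solve $\sum_t\omega_\lambda(U_t)U_t=0$ with all denominators positive. For $\theta=(h,h_0)$, the WDKLL survival function is
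$$\hat S_\theta(y\mid x)=\frac{\sum_t\omega_{\hat\lambda}(U_t)\,a_y(Y_t)}{\sum_t\omega_{\hat\lambda}(U_t)},\qquad a_y(y')=\int 1(y'+h_0z>y)K(z)\,dz. \tag{2}$$
Its VaR and ES, denoted by $\hat v_\theta(x)$ and $\hat\mu_\theta(x)$, are the estimators of Cai and Wang (2008). We set them to zero when the weights do not exist.

Let $\|\cdot\|$ be the $L_2$ norm on $I=[0,1]^d$, and define
$$e_v(\theta)=\|\hat v_\theta-v_p\|,\qquad e_\mu(\theta)=\|\hat\mu_\theta-\mu_p\|.$$
Both bandwidths are to be selected, from
$$\Theta_n=\{(h,h_0):\ n^{-(1-\eta)/d}\le h\le n^{-\eta},\ 0\le h_0\le h\},$$
where $0<\eta<1/(d+4)$ is fixed. A selector $\hat\theta$ is *asymptotically optimal* for ES if $e_\mu(\hat\theta)/\inf_{\Theta_n}e_\mu\to1$ in probability, and likewise for VaR. Our selectors search a deterministic $n^{-3}$-net $\Theta_n'\subset\Theta_n$ with $O(n^6)$ elements.

Put $\ell=\lceil\log n\rceil$. Hold out $\ell^2$ disjoint groups of $m=\lfloor n/\ell^4\rfloor$ observations, and let $M=m\ell^2$. A tilde marks a quantity computed from the remaining training sample. The selected bandwidths are then used with all $n$ observations.

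Fix $\beta\in(0,\alpha_*]$, the main case being $\beta=\alpha_*$, and set
$$\tau=\frac{4\beta}{4\beta+d},\qquad \sigma=\frac{\beta}{2\beta+d},\qquad \epsilon=\frac12\Big(\sigma-\frac\tau4\Big),\qquad b=n^{-\epsilon}.$$
Direct calculation gives
$$\tau\le\frac2{d+4}\le\frac25,\qquad \frac{4\beta(1-\tau)}d=\tau,\qquad 0<2\epsilon\le\min\Big(\frac1{40},\frac\tau4\Big), \tag{3}$$
and $\tau=2/(d+4)$ when $\beta=\alpha_*$. For $j=1,2,3$, let $\mathcal J_j$ partition $I$ into congruent dyadic cubes of volume $w_j$, where
$$w_1\asymp n^{-1+2\sigma},\qquad w_2\asymp\ell^{10}n^{-2+2\tau},\qquad w_3\asymp n^{-3(1-\tau)/2}.$$
For large $n$, both $\mathcal J_2$ and $\mathcal J_3$ refine $\mathcal J_1$.

We use two pilot estimates. The first, $\tilde S(y\mid x)$, is the empirical survival function of the training losses in the cube of $\mathcal J_1$ containing $x$. The second, $\tilde g$, is a kernel density estimate with a compactly supported Lipschitz kernel of order $5d$ and bandwidth $n^{-1/(11d)}$, truncated below at $1/n$.

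For VaR, let $\hat\theta_v$ minimize over $\Theta_n'$ the weighted hold-out score
$$\sum_{t\text{ held out}}1(X_t\in I)\,\tilde w(X_t)\,R\{\tilde v_\theta(X_t),Y_t\}, \tag{4}$$
where $\tilde w(x)=\ell\{\tilde S^{-1}(p-1/\ell\mid x)-\tilde S^{-1}(p+1/\ell\mid x)\}/\{2\tilde g(x)\}$.

For ES, comparing two estimates requires the integral $\int_I\phi\mu_p$, where $\phi$ is their difference. We estimate it by expanding the last expression in (1) around $\tilde S$. Choose an integer $r\ge\tau/\epsilon$ and $H\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,r$. Define
$$\chi_b(s)=\int\chi(s-bz)H(z)\,dz,\qquad q_j(y\mid x)=\frac1{j!}\chi_b^{(j)}\{\tilde S(y\mid x)\}.$$
Both $q_j$ and $\tilde S$ are constant in $x$ on each cube $J$ of our partitions. Let $\phi_J$ be the Lebesgue average of $\phi$ on $J$. For one held-out group and $j=1,2,3$, let $T_j(\phi)$ be the $U$-statistic of order $j$ with kernel
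$$\sum_{J\in\mathcal J_j}\frac{1(x_1,\dots,x_j\in J)}{w_j^{j-1}\prod_{i=1}^j\tilde g(x_i)}\Big\{\sum_{i=1}^j\phi(x_i)-(j-1)\phi_J\Big\}\int_0^1q_j(y\mid J)\prod_{i=1}^j\{1(y_i>y)-\tilde S(y\mid J)\}\,dy. \tag{5}$$
Put $T_0(\phi)=\int_I\phi(x)\int_0^1q_0(y\mid x)\,dy\,dx$, and let $T(\phi)$ be a median of $T_0+T_1+T_2+T_3$ over the $\ell^2$ groups. Finally, let $\hat\theta_\mu$ minimize $\max_{\theta'\in\Theta_n'}\hat D(\theta,\theta')$ over $\theta\in\Theta_n'$, where
$$\hat D(\theta,\theta')=\|\tilde\mu_\theta\|^2-\|\tilde\mu_{\theta'}\|^2-2T(\tilde\mu_\theta-\tilde\mu_{\theta'}). \tag{6}$$
This last step is a minmax median-of-means comparison, as in Lecué and Lerasle (2020).

## 3. Statistical properties

Throughout, $K$ is a symmetric density on $[-1,1]$. The kernel $W$ is a symmetric Lipschitz density on $\mathbb R^d$, supported in $[-1,1]^d$, with $\int uu^\top W(u)\,du$ equal to $\mu_2(W)$ times the identity. Let $I_+=[-1,2]^d$, and write $\nabla^2$ for the Laplacian.

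**Assumption A.**

A1. The observations are independent and identically distributed, $0\le Y\le1$, and $g$ is positive and infinitely differentiable on $I_+$.

A2. The density $f(y\mid x)$ is bounded for $x\in I_+$. For some $c_0>0$, on the set $\{x\in I_+,\ |y-v_p(x)|\le c_0\}$, we have $f\ge c_0$ and each derivative of $f$ in $y$ exists and is bounded.

A3. For some $\alpha\in(0,1]$ and $C_0<\infty$, $|S(y\mid x)-S(y\mid x')|\le C_0|x-x'|^\alpha$ for all $y$ and all $x,x'\in I_+$.

**Assumption B.** There is a nonnegative $\varphi\in C_c^\infty((0,1)^d)$ with $\int\mu_p\nabla^2\varphi>0$.

**Remark 1.** Assumption B says that $\mu_p$ is not superharmonic in the interior of $I$. For $d=1$, it says that $\mu_p$ is not concave. By the strong minimum principle, it holds whenever $\mu_p$ is nonconstant on $I$ and attains its minimum over $I$ at an interior point. Its only role is to keep the smoothing bias from vanishing.

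We begin with VaR, which serves as the benchmark.

**Theorem 1.** *Under Assumption A with any $\alpha>0$, the selector $\hat\theta_v$ is asymptotically optimal for VaR.*

**Remark 2.** The mechanism is the standard one for validation with an observable loss; see van der Vaart et al. (2006). The weight in (4) converts the excess score into squared error, and it only needs to be consistent.

Next we give upper and lower bounds for ES. In both, $0<\beta\le\alpha_*$ and $\tau=4\beta/(4\beta+d)$.

**Theorem 2.** *Under Assumption A with $\alpha>\beta$,*
$$e_\mu(\hat\theta_\mu)\le\{1+o_p(1)\}\inf_{\Theta_n}e_\mu+O_p(n^{-\tau}/\log n).$$

**Theorem 3.** *Let $0<\alpha<\beta$. There is $\kappa>0$ with the following property. For every sequence of estimators $\check\mu_n$, there is a distribution, not depending on $n$ and satisfying Assumption A with exponent $\alpha$ and Assumption B, under which*
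$$\limsup_{n\to\infty}P\Big[\|\check\mu_n-\mu_p\|>n^\kappa\Big\{\inf_{\Theta_n}e_\mu+n^{-\tau}\Big\}\Big]\ge\frac13.$$

**Remark 3.** Letting $\beta$ approach $\alpha$ from either side shows that, for $\alpha<\alpha_*$, the best exponent of the remainder is $4\alpha/(4\alpha+d)$. A larger leading constant does not improve it. Theorem 3 covers information criteria, plug-in rules and validation by joint VaR and ES scores. It also covers estimators outside the WDKLL family, even if they know $g$ and $\alpha$. As a negative result, it applies to any time series model that contains these independent sequences.

These bounds lead to the main result.

**Theorem 4.** *Take $\beta=\alpha_*=d/(2d+4)$.*

*(i) Under Assumptions A and B with $\alpha>\alpha_*$, the selector $\hat\theta_\mu$, which does not use $\alpha$, is asymptotically optimal for ES.*

*(ii) If $\alpha<\alpha_*$, then for every selector $\hat\theta$ there is a distribution satisfying Assumptions A and B at which $e_\mu(\hat\theta)/\inf_{\Theta_n}e_\mu$ is not bounded in probability.*

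**Remark 4.** The generated outcome $R\{\tilde v(X),Y\}$ used by Olma (2021) has conditional bias of order $(\tilde v-v_p)^2$. With the usual rate $n^{-\alpha/(2\alpha+d)}$ for $\tilde v$, validation against this outcome has a remainder bound of order $n^{-2\alpha/(2\alpha+d)}$. That is $o(n^{-2/(d+4)})$ only for $\alpha>2\alpha_*$. The pairs and triples in (5) cover the remaining range. For $d=1$, compare also Shen et al. (2020): the rate $n^{-2/5}$ for a twice differentiable variance function requires a mean of smoothness at least $1/5$. Selection needs only polynomially many linear functionals of the target, and our threshold is the smaller value $1/6$.

**Remark 5.** The case $\alpha=\alpha_*$ is not settled here. Our positive results do not cover dependent data, unbounded losses or the boundary of the design. The selector (6) is built to locate the threshold, and we make no claim about its accuracy in small samples.

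## 4. An example

Let $X$ be uniform on $I_+$. Choose $c_1>0$ and $\psi_1,\psi_2\in C_c^\infty(0,1)$ such that $\psi_1=0$ and $\psi_2=1$ on $[1-p-c_1,1-p+c_1]$, and
$$\int_{1-p}^1\psi_1=p,\qquad\int_{1-p}^1\psi_2=0.$$
For functions $A$ and $B$ on $I_+$, consider
$$S(y\mid x)=1-y+A(x)\psi_1(y)+B(x)\psi_2(y),\qquad 0\le y\le1. \tag{7}$$
Fix $c_2\le c_1/2$ so small that the conditional density lies in $[1/2,3/2]$ whenever $|A|,|B|\le c_2$. If $A$ and $B$ are also $\alpha$-Hölder, Assumption A holds. Solving $S=p$ and using $\mu_p=v_p+p^{-1}\int_{v_p}^1S\,dy$ gives
$$v_p=1-p+B,\qquad \mu_p=1-\frac p2+A-\frac{B^2}{2p}. \tag{8}$$

For this design the population value of $\hat\lambda$ is zero. Smoothing in $x$ therefore replaces $(A,B)$ by $(W_h*A,W_h*B)$, where $W_h=h^{-d}W(\cdot/h)$. The resulting density equals one near its VaR, so the objective in (1) is locally quadratic with second derivative $1/p$. For small $h$, the population version of $\hat\mu_\theta$ on $I$ is thus
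$$\bar\mu_\theta=1-\frac p2+W_h*A-\frac{(W_h*B)^2}{2p}+\frac{h_0^2}{2p}\int z^2K(z)\,dz. \tag{9}$$

Suppose that $A$ has narrow ridges. If $B=0$, they are features of the ES curve, and a small bandwidth should be used to resolve them. Suppose instead that $B$ changes sign very rapidly on the ridges, with $B^2/(2p)$ equal to their height. By (8), the ES curve then has no ridges, and a larger bandwidth should be used to remove them. When the signs change on a fine enough scale, the data cannot distinguish the two cases. The proof of Theorem 3 makes this precise.

## 5. Proofs of theorems

Constants $c,C>0$ may change from line to line. Put $s_h=(nh^d)^{-1/2}$ and $z_h=\ell^{1/2}s_h$. Uniformly on $\Theta_n$, we have $z_h^{3/2}=o(s_h)$ and $s_h\ge n^{-1/2+\eta d/2}$.

The population equation $\int\omega_\lambda(u)u\,g(x+hu)\,du=0$ has the root $\lambda=0$ at $h=0$, with nonsingular Jacobian $-g(x)\int uu^\top W^2$. By the implicit function theorem, it has a smooth root $\lambda(x,h)=O(h)$ for $x$ near $I$ and small $h$. Let $k(x,h,u)$ be the density in $u$ proportional to $\omega_{\lambda(x,h)}(u)g(x+hu)$. Its derivatives in $(x,h)$ are bounded uniformly in $u$, and
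$$k(x,0,u)=W(u),\qquad\int u\,k(x,h,u)\,du=0. \tag{10}$$
Define
$$\bar S_\theta(y\mid x)=\int k(x,h,u)\,E\{a_y(Y)\mid X=x+hu\}\,du,$$
and let $\bar v_\theta$ and $\bar\mu_\theta$ be its VaR and ES. We need three lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $\vartheta$ stand for $v$ or $\mu$. Under Assumption A, with probability tending to one, the following hold uniformly in $x\in I$ and $\theta,\theta'\in\Theta_n$.*

*(a) $|\hat\vartheta_\theta-\bar\vartheta_\theta|\le Cz_h$ and $|\bar v_\theta-v_p|\le Ch^\alpha$.*

*(b) $|\hat\vartheta_\theta-\tilde\vartheta_\theta|=o(s_h)$, and $|\hat\vartheta_\theta-\hat\vartheta_{\theta'}|=o(s_h)$ if $|\theta-\theta'|\le n^{-3}$.*

*(c) $e_\vartheta(\theta)\ge c\{s_h+\int_I|\bar\vartheta_\theta-\vartheta_p|\}$.*

*The statement is uniform over distributions that share $g$ and the bounds in A2 and A3.*

**Lemma 2.** *Under Assumptions A and B, $\int_I|\bar\mu_\theta-\mu_p|\ge ch^2$ on $\Theta_n$ for large $n$.*

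**Lemma 3.** *Under Assumption A, with probability tending to one,*
$$\sup_I|\tilde g/g-1|\le n^{-9/20},\qquad\sup_{x\in I,\,y}|\tilde S(y\mid x)-S(y\mid x)|\le C(\ell^{1/2}n^{-\sigma}+w_1^{\alpha/d}).$$

Write $\tilde e_\vartheta(\theta)=\|\tilde\vartheta_\theta-\vartheta_p\|$. Parts (b) and (c) of Lemma 1 imply
$$\sup_{\Theta_n}|\tilde e_\vartheta/e_\vartheta-1|=o_p(1),\qquad\min_{\Theta_n'}e_\vartheta=\{1+o_p(1)\}\inf_{\Theta_n}e_\vartheta. \tag{11}$$
For the positive results it is therefore enough to compare the training estimates on the net.

**Proof of Theorem 1.** By Lemma 3 and A2, the two pilot quantiles in $\tilde w$ have uniform error $O_p(n^{-c})$. Hence $\tilde w(x)g(x)f(v_p(x)\mid x)\to1$ uniformly, in probability. By Lemma 1, $\tilde v_\theta\to v_p$ uniformly in $x$ and $\theta$.

Condition on the training sample. Subtract from each summand of (4) its value at $v_p$, which does not change the minimizer. Since
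$$E\{R(v,Y)-R(v_p(x),Y)\mid X=x\}=\frac1p\int_{v_p(x)}^v\{p-S(y\mid x)\}\,dy,$$
the resulting summands have mean $\{1+o_p(1)\}\tilde e_v(\theta)^2/(2p)$, uniformly in $\theta$. They are bounded, and their second moment is at most $C\tilde e_v(\theta)^2$.

By Bernstein's inequality and a union bound, with probability tending to one their average differs from its mean by at most
$$C\{\tilde e_v(\theta)(\ell/M)^{1/2}+\ell/M\}$$
throughout $\Theta_n'$. This is $o\{\tilde e_v(\theta)^2\}$, because $M\asymp n/\ell^2$ and $\tilde e_v(\theta)\ge cn^{-1/2+\eta d/2}$. Thus $\tilde e_v(\hat\theta_v)=\{1+o_p(1)\}\min_{\Theta_n'}\tilde e_v$, and (11) completes the proof. $\square$

**Proof of Theorem 2.** Condition on a training sample for which Lemma 3 holds. Put $D=S-\tilde S$. Since $\alpha>\beta$, we have $|D|\le\rho:=C\ell^{1/2}n^{-\sigma}=o(b)$. We bound the bias and variance of $\sum_{j=0}^3T_j(\phi)$ for a fixed bounded $\phi$, and then analyze (6).

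First, we replace $\chi$ by $\chi_b$. We have $\chi_b(s)-\chi(s)=b\Lambda\{(s-p)/b\}$, where $\Lambda$ is supported in $[-1,1]$ and its distributional second derivative is $(\delta_0-H)/p$. Two integrations by parts give $\int z^j\Lambda(z)\,dz=0$ for $0\le j\le r-2$. By A2, the function $Q_x=S^{-1}(\cdot\mid x)$ has derivatives of every order near $p$, bounded uniformly in $x$. Taylor's formula then yields
$$\int_0^1(\chi_b-\chi)\{S(y\mid x)\}\,dy=-b^2\int\Lambda(z)Q_x'(p+bz)\,dz=O(b^{r+1})=O(n^{-\tau-\epsilon}).$$
For $j\ge1$ we have $|\chi_b^{(j)}|\le Cb^{1-j}$. Also $b^{-3}\rho^4\le C\ell^2n^{-\tau-5\epsilon}$. Expanding $\chi_b$ around $\tilde S$ therefore gives, uniformly on $I$,
$$\mu_p(x)=\sum_{j=0}^3\int_0^1q_jD^j\,dy+O(n^{-\tau-\epsilon}). \tag{12}$$
For $j\ge2$, the coefficient $q_j$ vanishes unless $|\tilde S-p|\le b$, which forces $|y-v_p(x)|\le Cb$. Hence
$$\int_0^1|q_j|\,dy\le CN_j,\qquad N_1=N_2=1,\quad N_3=b^{-1}. \tag{13}$$

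Second, we compute the means. Replacing $\tilde g$ by $g$ in (5) changes $ET_j(\phi)$ by at most $Cb^{-1}n^{-9/20}\|\phi\|\le Cn^{-\tau-\epsilon}\|\phi\|$. After this replacement, the mean is exactly
$$\sum_{J\in\mathcal J_j}\int_J\phi(x)\int_0^1q_j\,\{jDD_J^{j-1}-(j-1)D_J^j\}\,dy\,dx,$$
where $D_J$ is the average of $D$ over $x\in J$ at fixed $y$. For $j=1$, the expression in braces is $D$. For $j=2,3$, it is the tangent approximation to $D^j$ at $D_J$, with error at most $C\rho^{j-2}|D-D_J|^2$. Since $\tilde S$ is constant on $J$, A3 gives $|D-D_J|\le Cw_j^{\alpha/d}$. By (3) and (13), the biases for $j=2$ and $j=3$ are at most $C\|\phi\|$ times
$$w_2^{2\alpha/d}\le C\ell^{20}n^{-\tau\alpha/\beta}\qquad\text{and}\qquad b^{-1}\rho\,w_3^{2\alpha/d}\le C\ell^{1/2}n^{-\tau-\epsilon},$$
respectively. Together with (12), this shows that
$$\Big|E\sum_{j=0}^3T_j(\phi)-\int_I\phi\mu_p\Big|\le Cn^{-\tau-c}\|\phi\|. \tag{14}$$

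Third, we bound the variances. Integrate out all but $i\ge1$ arguments of the kernel (5). The result is bounded in absolute value by
$$CN_jw_j^{1-i}\sum_{J\in\mathcal J_j}1(x_1,\dots,x_i\in J)\big\{|\phi(x_1)|+\dots+|\phi(x_i)|+|\phi|_J\big\},$$
whose second moment is at most $CN_j^2w_j^{1-i}\|\phi\|^2$. Hoeffding's variance formula gives
$$\operatorname{Var}T_j(\phi)\le CN_j^2\|\phi\|^2\sum_{i=1}^jm^{-i}w_j^{1-i}.$$
For $j\le2$, this is at most $Cn^{-2\tau}\ell^{-2}\|\phi\|^2$. For $j=3$, it is at most
$$C\ell^{12}n^{2\epsilon}\big(n^{-1}+n^{-(1+3\tau)/2}+n^{-3\tau}\big)\|\phi\|^2,$$
which is of smaller order by (3).

Let $r_n=Cn^{-\tau}/\ell$ with $C$ large. By (14) and Chebyshev's inequality, each group estimates $\int_I\phi\mu_p$ within $r_n\|\phi\|$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $\exp(-\ell^2/8)$. There are $O(n^{12})$ pairs in (6). So, with probability tending to one, all of them satisfy
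$$\big|\hat D(\theta,\theta')-\tilde e_\mu(\theta)^2+\tilde e_\mu(\theta')^2\big|\le2r_n\{\tilde e_\mu(\theta)+\tilde e_\mu(\theta')\}.$$

Finally, let $\theta_*$ minimize $\tilde e_\mu$ on $\Theta_n'$, with value $e_*$. If $\tilde e_\mu(\theta')=e_*+z$ with $z\ge0$, then
$$\hat D(\theta_*,\theta')\le(2e_*+z)(2r_n-z)\le2r_n(2e_*+2r_n).$$
If $\tilde e_\mu(\theta)>e_*+4r_n$, then $\hat D(\theta,\theta_*)>2r_n(2e_*+4r_n)$, so $\theta$ is not selected. Hence $\tilde e_\mu(\hat\theta_\mu)\le e_*+4r_n$, and (11) gives the theorem. $\square$

**Proof of Theorem 3.** We work in the family (7). We first construct a perturbation for one sample size, and then add up a sequence of perturbations, in the manner of Ritov and Bickel (1990).

Fix smooth $A_0,B_0$ with supremum norms less than $c_2$, and a closed cube $Q\subset(0,1)^d$ on a neighborhood of which $B_0=0$. Constants may depend on these choices, but $\kappa$ will not. Set
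$$\pi\asymp n^{-3\kappa},\qquad h_1\asymp n^{-1/(d+4)},\qquad\gamma=n^{-\tau}\pi^{-d-2},\qquad\delta^d\asymp\frac{\pi}{n^2\gamma^2}.$$
Here $\pi$ is a power of $1/2$, and so are the ratios of $h_1$ and $\delta$ to the side of $Q$. Choose $\kappa>0$ so small that
$$\gamma^{1/2}(\pi\delta)^{-\alpha}\to0,\qquad\frac{\delta}{\pi h_1}\to0,\qquad\pi^2h_1n^{(1-\eta)/d}\to\infty. \tag{15}$$
This is possible because the three exponents of $n$ are continuous in $\kappa$, and at $\kappa=0$ they equal
$$-\frac\tau2\Big(1-\frac\alpha\beta\Big)<0,\qquad\frac1{d+4}-\frac{2-2\tau}d<0,\qquad\frac{1-\eta}d-\frac1{d+4}>0.$$

Cut $Q$ along the first coordinate into slabs of width $h_1$. From each, keep the initial slab of width $\pi h_1$, and call their union $G$. Then $|G|=\pi|Q|$. Divide $G$ into cubes $J$ of side $\delta$, with lower corners $x_J$.

Take $\zeta\in C_c^\infty((0,1)^d)$ with integral zero, $|\zeta|\le1$ and Lipschitz constant $C/\pi$, such that $|\zeta|=1$ on the unit cube outside a set of volume $C\pi$. A smoothed version of the function equal to $1$ on one half of the cube and $-1$ on the other will do. For signs $\xi=(\xi_J)$, define
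$$B_\xi(x)=(2p\gamma)^{1/2}\sum_J\xi_J\,\zeta\Big(\frac{x-x_J}\delta\Big),\qquad\Gamma=\frac{B_\xi^2}{2p}.$$
The function $\Gamma$ does not depend on $\xi$, and
$$0\le\Gamma\le\gamma1_G,\qquad\|\Gamma-\gamma1_G\|\le C\gamma\pi,\qquad\|\Gamma\|\ge c\gamma\pi^{1/2}. \tag{16}$$
By (15), the $\alpha$-Hölder norms of $B_\xi$ and $\Gamma$ tend to zero.

Let $P_0$ correspond to $(A_0+\Gamma,B_0)$ and $P_\xi$ to $(A_0+\Gamma,B_0+B_\xi)$. Let $\mu^\circ$ be the ES curve of $(A_0,B_0)$. By (8), the ES curve is $\mu^\circ+\Gamma$ under $P_0$ and $\mu^\circ$ under every $P_\xi$.

We next show that each of these distributions has an accurate bandwidth, whatever the value of $h_0\le h$. Under $P_0$, take $h=\pi^2h_1$. By (9),
$$\bar\mu_\theta-\mu_p=W_h*\Gamma-\Gamma+O(h^2).$$
The function $W_h*1_G-1_G$ is bounded by one and is supported on a set of volume at most $Ch/h_1=C\pi^2$. By (16) and Young's inequality, $\|W_h*\Gamma-\Gamma\|\le C\gamma\pi$.

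Under $P_\xi$, take $h=h_1$. For large $n$, the functions $W_h*B_0$ and $W_h*B_\xi$ have disjoint supports, so
$$\bar\mu_\theta-\mu_p=W_h*\Gamma-\frac{(W_h*B_\xi)^2}{2p}+O(h^2).$$
The set $G$ occupies at most a fraction $C\pi$ of any kernel window, so $W_h*\Gamma\le C\gamma\pi$. Since $\zeta$ has integral zero and $W$ is Lipschitz, $|W_h*B_\xi|\le C\gamma^{1/2}\delta/h\le C\gamma^{1/2}\pi$.

Both bandwidths are admissible for large $n$, and both satisfy
$$h^2+z_h\le C\ell^{1/2}\pi^{-d}n^{-2/(d+4)}\le\gamma\pi.$$
Lemma 1(a) now gives, with probability tending to one uniformly over $P_0$ and the $P_\xi$,
$$\inf_{\Theta_n}e_\mu+n^{-\tau}\le C\gamma\pi. \tag{17}$$

We now show that the data cannot distinguish the distributions. Let $\bar P$ be the average of the product measures $P_\xi^n$ over independent uniform signs. With $f_0\ge1/2$ the conditional density under $P_0$, put
$$\nu_J=\int_Jg(x)\int_0^1\frac{B_\xi(x)^2\psi_2'(y)^2}{f_0(y\mid x)}\,dy\,dx\le C\gamma\delta^d.$$
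For an independent copy $\xi'$ of $\xi$,
$$\int\Big(\frac{d\bar P}{dP_0^n}\Big)^2dP_0^n=E\Big(1+\sum_J\xi_J\xi_J'\nu_J\Big)^n\le\prod_J\cosh(n\nu_J)\le\exp(Cn^2\gamma^2\delta^d)\to1.$$
Thus the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

Put $\Delta_n=\|\Gamma\|/2$, and consider the event $\|\check\mu_n-\mu^\circ-\Gamma\|<\Delta_n$. Either its complement has $P_0^n$-probability at least $1/2$, or the event has $P_\xi^n$-probability at least $1/2-o(1)$ for some $\xi$. On the event, $\|\check\mu_n-\mu^\circ\|>\Delta_n$. By (16), $\Delta_n/(\gamma\pi)\ge cn^{3\kappa/2}$. In view of (17), for every large $n$, one of our distributions gives probability at least $2/5$ to the event
$$\|\check\mu_n-\mu_p\|\ge\Delta_n,\qquad\inf_{\Theta_n}e_\mu+n^{-\tau}\le n^{-\kappa}\Delta_n/4. \tag{18}$$

It remains to obtain one fixed distribution. Start with $B=0$ and $A(x)=c|x|^2$, where $c>0$ is so small that $A\le c_2/2$ on $I_+$. Choose pairwise disjoint closed cubes $Q_1,Q_2,\dots$ in the part of $(0,1)^d$ where the first coordinate exceeds $1/2$. At stage $i$, apply the construction on $Q_i$ to the current smooth pair $(A,B)$, at a sample size $n_i>n_{i-1}$. Keep a pair for which (18) has probability at least $2/5$.

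By (7) and (8), there is $\iota_i>0$ such that further changes of $A$ and $B$ by at most $\iota_i$ in supremum norm have two properties. They move the law of $n_i$ observations by at most $1/20$ in total variation, and they move $\mu_p$ by at most $n_i^{-\kappa}\Delta_{n_i}/4$. Take each $n_i$ so large that the changes at stage $i$ have Hölder norm at most $2^{-i}\min(c_2/4,\iota_1,\dots,\iota_{i-1})$.

The pairs converge in Hölder norm, and their limit satisfies Assumption A. It satisfies Assumption B because $\nabla^2\mu_p=2cd>0$ on the untouched half of $I$. Under the limit, at every $n=n_i$, with probability at least $2/5-1/20>1/3$,
$$\|\check\mu_n-\mu_p\|\ge\tfrac34\Delta_n,\qquad n^\kappa\Big\{\inf_{\Theta_n}e_\mu+n^{-\tau}\Big\}\le\tfrac12\Delta_n.$$
This proves the theorem. $\square$

**Proof of Theorem 4.** By Lemmas 1(c) and 2, with probability tending to one,
$$\inf_{\Theta_n}e_\mu\ge c\inf_{h>0}\{h^2+(nh^d)^{-1/2}\}\ge cn^{-2/(d+4)}.$$
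For $\beta=\alpha_*$ we have $\tau=2/(d+4)$, so the remainder in Theorem 2 is negligible. This proves (i). Part (ii) is Theorem 3 applied to $\check\mu_n=\hat\mu_{\hat\theta}$. $\square$

## Appendix. Proofs of lemmas

**Proof of Lemma 1.** Write $\mathbb P_n\Psi=(nh^d)^{-1}\sum_t\Psi(U_t,Y_t)$, and let $\mathbb P\Psi$ be its expectation. Put $R_v(y)=\int R(v,y+h_0z)K(z)\,dz$.

Each function $\Psi$ used below is a sum of a bounded number of products $\Phi(u)a(y')$. Here $a$ is $1$, $a_y$ or $R_v$, with $y,v$ in a bounded interval. The factor $\Phi$ is bounded, compactly supported, and Lipschitz in $u$ and in finitely many bounded parameters. Discretize these parameters and $(x,h,h_0,y,v)$ with mesh $n^{-5}$. Monotonicity of $a_y$ in $y$ and boundedness of $f$ give polynomially many bounded brackets of $L_1$ size $O(n^{-3})$. Bernstein's inequality for their endpoints shows that, with probability at least $1-1/n$, simultaneously for all these functions,
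$$|\mathbb P_n\Psi-\mathbb P\Psi|\le C\{z_h(\mathbb P\Psi^2)^{1/2}+z_h^2\}. \tag{A.1}$$
The same holds for the training and held-out samples, with their sizes in place of $n$ in $\mathbb P_n$ and $s_h$.

Write $\lambda=\lambda(x,h)$, $\omega=\omega_\lambda$ and $V=\mathbb P(\omega^2uu^\top)$. The matrix $V$ is uniformly positive definite. The concave function $\lambda'\mapsto\mathbb P_n\log\{1+\lambda'^\top uW(u)\}$ has gradient $\mathbb P_n(\omega u)=O(z_h)$ at $\lambda$. By (A.1), its Hessian is uniformly negative definite on a fixed neighborhood of $\lambda$. Hence $\hat\lambda$ exists, is unique, and is within $Cz_h$ of $\lambda$. Since $\partial_\lambda\omega_\lambda=-\omega_\lambda^2u$, Taylor's formula gives
$$\hat\lambda-\lambda=V^{-1}\mathbb P_n(\omega u)+O(z_h^2).$$
Put $\bar a=\mathbb P(\omega a)/\mathbb P\omega$ and $\varsigma_a=V^{-1}\mathbb P\{\omega^2(a-\bar a)u\}$. A second expansion gives
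$$\frac{\mathbb P_n(\omega_{\hat\lambda}a)}{\mathbb P_n\omega_{\hat\lambda}}-\bar a=L[a]+O(z_h^2),\qquad L[a]=\frac{\mathbb P_n\{\omega(a-\bar a-\varsigma_a^\top u)\}}{\mathbb P\omega}. \tag{A.2}$$
The summands of $L[a]$ are centered. By (A.1),
$$L[a]=O(z_h),\qquad L[a_y]-L[a_{y'}]=O(z_h|y-y'|^{1/2}+z_h^2). \tag{A.3}$$

By A2 and A3, $v_p$ is $\alpha$-Hölder and $\sup_y|\bar S_\theta-S|\le Ch^\alpha$. For small $h$, the density $\bar f_\theta$ of $\bar S_\theta$ is Lipschitz and at least $c_0$ within $c_0/2$ of $v_p(x)$. Thus $|\bar v_\theta-v_p|\le Ch^\alpha$. For $|y-\bar v_\theta|\le Cz_h$, (A.2) and (A.3) give
$$\hat S_\theta(y\mid x)-p=L[a_{\bar v_\theta}]-\bar f_\theta(\bar v_\theta)(y-\bar v_\theta)+O(z_h^{3/2}).$$
By monotonicity of $\hat S_\theta$,
$$\hat v_\theta-\bar v_\theta=L[a_{\bar v_\theta}]/\bar f_\theta(\bar v_\theta)+O(z_h^{3/2}). \tag{A.4}$$
The convex function $v\mapsto\mathbb P_n(\omega_{\hat\lambda}R_v)/\mathbb P_n\omega_{\hat\lambda}$ has minimum $\hat\mu_\theta$, attained at $\hat v_\theta$. Its right derivative at $\bar v_\theta$ is $1-\hat S_\theta(\bar v_\theta\mid x)/p=O(z_h)$. Its value there therefore exceeds the minimum by $O(z_h^2)$, and (A.2) yields
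$$\hat\mu_\theta-\bar\mu_\theta=L[R_{\bar v_\theta}]+O(z_h^2). \tag{A.5}$$
This proves (a).

Let $L_\theta(x)$ denote the linear term in (A.4) or (A.5). Its versions for the three samples satisfy $L_\theta-\tilde L_\theta=(M/n)(L_\theta^{\rm held}-\tilde L_\theta)$. By (A.1), this difference is
$$O\{(M/n)^{1/2}z_h+z_h^2\}=o(s_h).$$
Now let $|\theta-\theta'|\le n^{-3}$. Write the population quantities above as integrals over $x'=x+hu$. Their kernels are Lipschitz in $h$, in the $L_1$ norm, with constant $C/h\le Cn$. Together with A2, this shows that $\bar\vartheta_\theta$ and the coefficients in $L_\theta$ change by $O(n^{-2})$. The difference of the bounded summands of $L_\theta$ and $L_{\theta'}$ has $\mathbb P\Psi^2=O(n^{-2})$. So (A.1) gives $L_\theta-L_{\theta'}=O(z_h^2)$, which proves (b).

For (c), the conditional variances of $a_{\bar v_\theta}(Y)$ and $R_{\bar v_\theta}(Y)$ given $X$ are bounded away from zero on the kernel window. Indeed, by A2, the events $Y<v_p(x)-c_0/2$ and $Y>v_p(x)+c_0/2$ have conditional probabilities bounded below, and the values of either function on these two events are separated by a positive constant. Hence $EL_\theta(x)^2\ge cs_h^2$. Also $EL_\theta(x)^4\le Cs_h^4$, so Hölder's inequality gives $E|L_\theta(x)|\ge cs_h$.

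For a centered variable $L$ and any constant $z$, we have $E|z+L|\ge\max(|z|,E|L|/2)$. Therefore the variable $Z_\theta=\int_I|\bar\vartheta_\theta-\vartheta_p+L_\theta|$ satisfies
$$EZ_\theta\ge c\Big\{s_h+\int_I|\bar\vartheta_\theta-\vartheta_p|\Big\}.$$
Changing one observation changes $Z_\theta$ by at most $C/n$. The bounded differences inequality, used as in Devroye (1991), shows that with probability tending to one,
$$|Z_\theta-EZ_\theta|\le C(\ell/n)^{1/2}=o(s_h)\qquad\text{for all }\theta\in\Theta_n'.$$
By (A.4) and (A.5), $e_\vartheta(\theta)\ge Z_\theta-o(s_h)$. This proves (c) on the net, and (b) extends it to $\Theta_n$. All constants depend on the distribution only through $g$ and the bounds in A2 and A3. $\square$

**Proof of Lemma 2.** By Jensen's inequality, $R_v(y)\ge R(v,y)$. Together with (1), this gives
$$\bar\mu_\theta(x)=\int k(x,h,u)E\{R_{\bar v_\theta(x)}(Y)\mid X=x+hu\}\,du\ge\int k(x,h,u)\mu_p(x+hu)\,du.$$
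Take $\varphi$ from Assumption B and put $F(x,h,u)=\varphi(x)k(x,h,u)$. A change of variables gives
$$\int\varphi\bar\mu_\theta\ge\int\mu_p(z)\int F(z-hu,h,u)\,du\,dz.$$
Expand $F$ to second order in its first argument. By (10), the constant term integrates in $u$ to $\varphi(z)$ and the linear term to zero. The quadratic term integrates to $h^2\mu_2(W)\nabla^2\varphi(z)/2+O(h^3)$. Consequently,
$$\int\varphi(\bar\mu_\theta-\mu_p)\ge\frac{h^2}2\mu_2(W)\int\mu_p\nabla^2\varphi-Ch^3\ge ch^2.$$
Since $\varphi$ is bounded, the lemma follows. $\square$

**Proof of Lemma 3.** The bias of $\tilde g$ on $I$ is $O(n^{-5/11})$. Its stochastic error is uniformly $O_p(\ell^{1/2}n^{-5/11})$, by the argument for (A.1). Since $5/11>9/20$, the first bound follows.

By Chernoff's bound, with probability tending to one every cube of $\mathcal J_1$ contains at least $cn^{2\sigma}$ training points. Condition on the cube memberships. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that, in every cube $J$, $\tilde S$ is uniformly within $C\ell^{1/2}n^{-\sigma}$ of $P(Y>y\mid X\in J)$. By A3, the latter is within $Cw_1^{\alpha/d}$ of $S(y\mid x)$ for all $x\in J$. $\square$
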